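# Doubly Robust Pseudo-Panel Event Studies: How Small Can the Matching Cells Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pseudo-panel event studies impute parents' pre-birth outcomes from childless donors in the same matching cell. These cells often hold only a handful of people. This paper asks how many respondents a doubly robust imputation needs. I first show that the cell-level logit propensity models now in use conflict with one another across event times. I replace them with a proportional first-birth hazard and construct an imputation that is exactly unbiased, given the common slopes, if either the hazard model or the outcome model is correct. Both models have unrestricted cell effects. For the outcome $\ell$ years before birth, the construction needs $\ell+2$ respondents with the same matching characteristics, and this number is sharp. With $K$ groups of $\ell+1$ respondents, each model alone permits root-$K$ estimation, but no estimator converges uniformly faster than $K^{-1/4}$ over the two together. Among single-index hazards, only the proportional one identifies pre-birth means with bounded cells. The resulting event-study estimator is asymptotically normal with small cells, and its imputed means attain the two-sample efficiency bound with large cells.

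## 1 Introduction

Child penalties are increasingly estimated from repeated cross-sections. Such data do not contain a parent's outcomes before childbirth. Kleven (2025) and Kleven, Landais, and Leite-Mariante (2025) fill them in with the outcomes of childless donors who have the same discrete characteristics and were interviewed in earlier years. Kim (2026) provides the econometric theory for this design. To reduce selection bias, he adds a doubly robust (DR) adjustment for richer covariates. It combines a linear outcome model with a logit propensity model, each having an intercept for every matching cell.

The theory for that adjustment treats one pre-birth date at a time and lets every cell grow. An event study, however, needs several pre-birth dates at once, and its cells are small. In Kim's Korean samples the median fine cell has 4 to 11 donors, and for this reason his main DR estimates use coarser cells. This paper asks whether an entire pre-birth path can be imputed in a doubly robust way when cells stay small, and how many respondents this takes.

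The first obstacle is unrelated to sample size. The donors of one year include the parents of the next, so the propensity models for different event times describe a single process. I show that the logits for one and two years before birth cannot both be correct when a continuous covariate predicts parenthood. With a binary covariate, they can both be correct only if the first-birth hazard is the same at all ages. I therefore model the hazard itself, as a common function of the covariates times an unrestricted baseline for each cell.

The second obstacle is that neither the outcome intercepts nor the baseline hazards can be estimated consistently in small cells. I construct a closed-form imputation that does not need such estimates. Its bias, at any sample size, is exactly a covariance between the errors of the two models. For the outcome $\ell$ years before birth, it uses the parent, two donors from the year being imputed, and one respondent from each year in between.

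I then show that no procedure can work with fewer than these $\ell+2$ people. With $\ell$ respondents, the hazard model does not identify the pre-birth mean. With $\ell+1$, a researcher who knows which model is correct can estimate it at the usual root-$K$ rate, where $K$ is the number of matching groups. A researcher who knows only that one of them is correct cannot beat $K^{-1/4}$. Double robustness thus costs exactly one additional respondent. I also show that the proportional form is necessary. With a logit, probit, or any other non-exponential link for the hazard, no finite cell size guarantees identification.

Earlier work studies double robustness with cluster effects when treated and untreated units are observed together. Skinner and D'Arrigo (2011) and He (2018) remove the cluster intercept of a logit by conditioning, and rely on that model being correct. Yang (2018) calibrates weights within clusters under mixed models for both treatment and outcome. Zetterqvist et al. (2016) give a DR estimator of a regression coefficient. The closest work is Arkhangelsky and Imbens (2022), whose weights are valid in short panels under either an outcome or an assignment model. Their estimand is an average effect with weights determined by the procedure. Arkhangelsky et al. (2024) show that augmented inverse probability weighting (Robins, Rotnitzky, and Zhao, 1994) loses double robustness under fixed effects, and they propose a reweighted regression. Here every included parent receives equal weight, and parents and donors are separated by several years of selection, each with its own cell effect. To my knowledge, neither an exactly DR estimator for this problem nor a minimal sample size has been given before.

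Several of my tools are classical. Removing the bias of a ratio with a sample covariance goes back to Hartley and Ross (1954). Adding one to the denominator of a sample odds is a standard small-sample device (Jewell, 1986). The lower bounds use the polynomial-degree argument of Halmos (1946) and the moment matching of Lepski, Nemirovski, and Spokoiny (1999).

Section 2 presents the framework, the imputation and the lower bounds. Section 3 covers estimation and inference. Section 4 considers single donors and nonnegative weights, Section 5 gives exact numerical examples, and Section 6 concludes. All proofs are in the Supplementary Appendix.

## 2 Framework and Identification

I follow the notation of Kim (2026) where possible and fix a gender. Surveys take place in years $s=1,\dots,T$. A person has first-birth year $F$, possibly infinite, bounded outcomes $Y_1,\dots,Y_T$, and a bounded vector $V$ of time-invariant covariates. A respondent in year $s$ reports $V$ and $Y_s$. She also reports $F$ if $F\le s$, and otherwise only that $F>s$.

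A *stratum* $x$ consists of the people who share the matching variables, including year of birth. A *cell* is a stratum in a given year. Let $P_x$ be the distribution of $(V,F,Y_1,\dots,Y_T)$ in stratum $x$, and let $n_{xs}$ be its number of respondents in year $s$.

**Assumption 1 (Sampling).** *The year of birth, the distribution $P_x$ and the sample sizes $(n_{x1},\dots,n_{xT})$ are i.i.d. across strata $x=1,\dots,K$. Conditional on these, all respondents are independent, and those of stratum $x$ are drawn from $P_x$.*

The joint distribution of these stratum characteristics, which I call the *population*, is unrestricted. Asymptotic statements let $K$ grow while cells stay small, as in Neyman and Scott (1948). I drop the subscript $x$ when discussing one stratum. I write $E_x$ for expectation given the stratum's characteristics, and $E_{=s}$ and $E_{>s}$ for expectations under $P_x$ given $F=s$ and $F>s$.

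**Assumption 2 (Comparability).** *In every stratum and for all $t<f$,*
$$E_{=f}[Y_t\mid V]=E_{>t}[Y_t\mid V]=:m_t(V).$$

Assumption 2 follows from the no-anticipation and conditional independence assumptions that Kim maintains for DR estimation. The quantity to be imputed is the pre-birth mean $\mu_{f,t}=E_{=f}[Y_t]$, and $\ell=f-t\ge1$ is its *lead*.

Let $h_s(v)=P_x(F=s\mid F\ge s,V=v)$ be the first-birth hazard, which I take to be below one, and let $\bar h_s=P_x(F=s\mid F\ge s)$. By Bayes' rule, the density of parents' covariates relative to donors' covariates is
$$
\rho_{f,t}(v)=\frac{h_f(v)}{\bar h_f}\prod_{s=t+1}^{f-1}\frac{1-h_s(v)}{1-\bar h_s},
\qquad\text{and}\qquad
\mu_{f,t}=E_{>t}[\rho_{f,t}(V)\,m_t(V)].\tag{1}
$$

### 2.1 Propensity Models across Event Times

For each lead, Kim (2026, Appendix A.4.3) fits a logit with cell intercepts and a common slope $\gamma_\ell$. This model is correct when
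$$\rho_{f,f-\ell}(v)\propto\exp(v'\gamma_\ell)\tag{2}$$
for all strata and cohorts. Each lead can satisfy (2) on its own. The following proposition shows what happens when two leads do.

**Proposition 1 (Incompatible Propensity Models).** *Fix a stratum and a year $s$ such that $F=s$ and $F=s+1$ have positive probability. Suppose (2) holds for $\rho_{s,s-1}$, $\rho_{s+1,s}$ and $\rho_{s+1,s-1}$. Let the support of $V$ contain $v_0,v_1$ with $v_0'\gamma_1\ne v_1'\gamma_1$. Then:*

*(a) The function $h_s$ is determined by $(\gamma_1,\gamma_2,v_0,v_1)$. It is therefore the same in all strata and years that meet these conditions.*

*(b) The support of $V$ contains no third point on the line through $v_0$ and $v_1$.*

Kim's Proposition 3, which concerns a single date, is unaffected. But an event study with two or more pre-birth years cannot in general rely on (2) if its outcome model fails. I instead work with the following two models, in which $m$ and $w>0$ are common to all strata:
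$$m_t(v)=\iota_{xt}+m(v)\qquad\textit{(Outcome model, OM)},$$
$$h_s(v)=a_{xs}\,w(v)\qquad\textit{(Proportional hazard, PH)}.$$
The cell effects $\iota_{xt}$ and $a_{xs}\ge0$ are unrestricted. With $m(v)=v'\alpha$, OM has the form of Kim's outcome model. With $w(v)=\exp(v'\gamma)$, PH is his propensity model for lead one, and (1) supplies the propensity models it implies at longer leads.

### 2.2 An Exactly Doubly Robust Imputation

Among a stratum's respondents in year $s$, let $\mathcal A_s$ contain the $k_s$ new parents, for whom $F=s$. Let $\mathcal D_s$ contain the $N_s$ donors, for whom $F>s$. I include the year-$t$ observations of cohort $f$ when year $t$ has at least two donors and each intermediate year has at least one:
$$
I_{f,t}=\mathbf 1\{N_t\ge2\}\prod_{s=t+1}^{f-1}\mathbf 1\{N_s\ge1\},\qquad W_{f,t}=k_fI_{f,t}.\tag{3}
$$
Thus $W_{f,t}$ counts the parents whose outcome is imputed. For working functions $m$ and $w$, define
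$$
\hat\psi_s(v)=\mathbf 1\{N_s\ge1\}+\frac1{N_s+1}\sum_{i\in\mathcal A_s}\Big(1-\frac{w(v)}{w(V_i)}\Big),
\qquad
\hat r(v)=\sum_{i\in\mathcal A_f}\frac{w(v)}{w(V_i)}\prod_{s=t+1}^{f-1}\hat\psi_s(v).\tag{4}
$$
Let $R_j=Y_{jt}-m(V_j)$ be the residual of donor $j\in\mathcal D_t$, and let $\bar R$ be the mean of these residuals. The imputed outcome total is zero if $N_t<2$. Otherwise it is
$$
U_{f,t}=I_{f,t}\sum_{i\in\mathcal A_f}\{m(V_i)+\bar R\}+\frac1{N_t-1}\sum_{j\in\mathcal D_t}\hat r(V_j)(R_j-\bar R).\tag{5}
$$

To describe its bias, put $\tilde h_s(v)=\bar h_s\,w(v)\,E_{=s}[1/w(V)]$, with $\tilde h_s=0$ if $\bar h_s=0$. Let $\tilde\rho_{f,t}$ be the ratio in (1) with each $h_s$ replaced by $\tilde h_s$ and each $\bar h_s$ left unchanged.

**Theorem 1 (Exact Double Robustness).** *Let Assumptions 1 and 2 hold, and let $m$, $w$ and $1/w$ be bounded. For all $t<f$, every stratum with $P_x(F=f)>0$, and all sample sizes,*
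$$
E_x[U_{f,t}]=E_x[W_{f,t}]\,\Big\{\mu_{f,t}+\operatorname{Cov}_{>t}\big(\tilde\rho_{f,t}-\rho_{f,t},\ m_t-m\big)\Big\}.\tag{6}
$$
*The covariance is zero if either OM or PH holds.*

Under either model, $E[U_{f,t}]/E[W_{f,t}]$ therefore identifies the mean pre-birth outcome of the included parents, at all leads simultaneously.

The first term of (5) is the prediction of the outcome model. The second is a sample covariance that corrects it. In this correction, each factor of (1) is estimated from a different survey, so the expectation of the product is the product of the expectations. The factor for an intermediate year involves the odds $\bar h_s/(1-\bar h_s)$, which has no unbiased estimator. However, $k_s/(N_s+1)$ is unbiased for the odds times the probability that year $s$ has a donor, and the same probability appears in $E_x[W_{f,t}]$. For this reason the correction must be kept even when an intermediate year has no donor and $W_{f,t}=0$.

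### 2.3 The Number of Respondents

The smallest sample on which (5) operates has two respondents in year $t$ and one in each year from $t+1$ to $f$. I now show that no other allocation, inclusion rule or estimator can use fewer.

Suppose every stratum has the same sample sizes, with $n_f\ge1$ and total $n=\sum_sn_s$. An *inclusion rule* is any indicator $I$ that depends only on the respondents' fertility reports. I require $I=1$ in the most favorable case, in which one respondent is a new parent in year $f$ and all others are childless. With $W=k_fI$, the target is
$$\theta=E[W\mu_{f,t}]\,/\,E[W].$$
I call $\theta$ *root-$K$ estimable* on a class of populations if some estimator satisfies $\sqrt K(\hat\theta-\theta)=O_p(1)$ uniformly over the members with $E[W]\ge\omega$, for each $\omega>0$.

**Theorem 2 (Minimal Sample Size).** *Let Assumptions 1 and 2 hold with $|Y_s|\le1$ and $V\in\{-1,1\}$. Let $m=0$ and $w$ be known, with $w(1)\ne w(-1)$.*

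*(a) If $n\le\ell$, then $\theta$ is not identified under PH, whatever the allocation across years and the inclusion rule.*

*(b) If $n=\ell+1$, then for every allocation and inclusion rule there are $c,\omega>0$ such that, for all large $K$,*
$$\inf_{\hat\theta}\ \sup\ \Pr\big(|\hat\theta-\theta|\ge cK^{-1/4}\big)\ge\tfrac13 .$$
*The supremum is over populations that satisfy OM or PH and have $E[W]\ge\omega$.*

*(c) If $n=\ell+1$ with $n_t=\dots=n_f=1$, and $I$ requires a donor in each year from $t$ to $f-1$, then $\theta$ is root-$K$ estimable under OM alone and under PH alone.*

*(d) If $n=\ell+2$ with $n_t=2$ and $n_{t+1}=\dots=n_f=1$, and $I$ is given by (3), then $\theta$ is root-$K$ estimable on the union of OM and PH.*

Parts (a) and (b) carry over to any larger model, such as one with unknown slopes. The proofs of (c) and (d) do not use the restrictions on $V$ and $m$.

The difficulty in part (b) has a simple source. Suppose covariates and outcomes are correlated among single donors. If the correlation arises within strata, it calls for a correction. If it arises between strata, matching has already removed it. The covariates of the other respondents could distinguish these cases, but all $\ell$ of those respondents are needed to estimate the $\ell$ baseline hazards.

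### 2.4 The Hazard Link

One might prefer a logit or probit hazard to PH. Let $G$ be a continuous, strictly increasing function from $(-\infty,\bar z)$ to $(0,1)$, where $\bar z\le\infty$ and $G(-\infty)=0$. For a scalar $V\in[0,1]$, consider
$$h_s(v)=G(z_{xs}+v),\qquad z_{xs}\in[-\infty,\bar z-1).\tag{7}$$

**Theorem 3 (Necessity of Proportional Hazards).** *Fix a lead. Suppose that, for some finite sample sizes and some inclusion rule, $\theta$ is identified on the class of all populations satisfying Assumptions 1 and 2 and (7). Then $G(z)=Ce^{\beta z}$ for constants $C,\beta>0$.*

The converse is Theorem 1. Chamberlain (2010) shows that the logit is the exceptional link for the slope of a binary panel model with fixed effects. For pre-birth means the logit fails. The donors represent everyone who could later give birth, including those who will. The relevant weight is therefore a probability and not an odds.

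## 3 Estimation

Let $m(v)=v'\alpha$, $w(v)=\exp(v'\gamma)$ and $\xi=(\alpha',\gamma')'$. I estimate $\xi$ by maximizing $\sum_xL_x(\xi)$, where
$$
L_x(\xi)=-\frac12\sum_s\sum_{j\in\mathcal D_s}\{Y_{js}-\bar Y_s-(V_j-\bar V_s)'\alpha\}^2
+\sum_s\sum_{i\in\mathcal A_s}\Big\{V_i'\gamma-\log\sum_{j\in\mathcal A_s\cup\mathcal D_s}e^{V_j'\gamma}\Big\}
$$
and bars denote donor means. The first part is a within-cell regression. The second is the Cox (1972) partial likelihood, stratified by cell, with the treatment of ties in Breslow (1974). Tan (2023) studies its validity for discrete proportional hazards. Neither part involves the cell effects.

For $t\ge f$, let $W_{f,t}$ be the number of cohort-$f$ parents observed in year $t$, and let $U_{f,t}$ be the sum of their outcomes. Let $\mathbf d_{f,t}$ collect the event-time, age and year dummies. The event-study coefficients are
$$
\widehat{\mathbf b}=\Big(\sum_x\sum_{f,t}W_{f,t}\mathbf d_{f,t}\mathbf d_{f,t}'\Big)^{-1}\sum_x\sum_{f,t}\mathbf d_{f,t}\,U_{f,t}(\hat\xi),\tag{8}
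$$
where the inner sums cover a fixed event window. These are the normal equations of Kim's cell-level regression, with (3) as the pre-birth weights and (5) as the pre-birth totals.

### 3.1 Asymptotic Theory with Small Cells

The benchmark is the oracle regression that uses the included parents' own pre-birth outcomes. Its limit is
$$
\mathbf b^*=Q^{-1}E\Big[\sum_{f,t}\mathbf d_{f,t}W_{f,t}E_{=f}[Y_t]\Big],\qquad Q=E\Big[\sum_{f,t}W_{f,t}\mathbf d_{f,t}\mathbf d_{f,t}'\Big].
$$
As in Kim (2026), its event-time coefficients are causal effects when untreated means are additive in age and year and effects are common across types.

**Assumption 3 (Regularity).** *(i) Year of birth has finite support, and the stratum size $\sum_sn_{xs}$ has finite moments of all orders. (ii) $Q$ is nonsingular. (iii) $E[L_x(\xi)]$ has a maximizer $\xi^\dagger$, and $A=-E[\partial^2_\xi L_x(\xi^\dagger)]$ is nonsingular.*

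**Proposition 2 (Asymptotic Normality).** *Let Assumptions 1–3 hold, and suppose that OM holds for some $\alpha$ or PH holds for some $\gamma$. Then $\sqrt K(\widehat{\mathbf b}-\mathbf b^*)\to_dN(0,E[\varphi_x\varphi_x'])$, where*
$$
\varphi_x=Q^{-1}\Big[\sum_{f,t}\mathbf d_{f,t}\{U_{f,t}(\xi^\dagger)-W_{f,t}\mathbf d_{f,t}'\mathbf b^*\}+JA^{-1}\partial_\xi L_x(\xi^\dagger)\Big]
$$
*and $J=E[\sum_{f,t}\mathbf d_{f,t}\,\partial_\xi U_{f,t}(\xi^\dagger)']$. The sample analogue of $E[\varphi_x\varphi_x']$ is consistent. If both models hold, $J=0$.*

The same standard errors are valid whichever model is correct. If women and men are sampled independently, the variance of the child penalty is the sum of the two variances.

### 3.2 Efficiency with Large Cells

Exactness in small cells costs nothing to first order in large ones.

**Proposition 3 (Large Cells).** *Fix a stratum with $P_x(F=f)>0$ in which Assumption 2, OM and PH hold. Let its independent samples in years $t,\dots,f$ grow in proportion to $n$, and let $\hat\xi$ be root-$n$ consistent for the true slopes. Then*
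$$
\frac{U_{f,t}(\hat\xi)}{W_{f,t}}-\mu_{f,t}=\frac1{k_f}\sum_{i\in\mathcal A_f}\{m_t(V_i)-\mu_{f,t}\}+\frac1{N_t}\sum_{j\in\mathcal D_t}\rho_{f,t}(V_j)\{Y_{jt}-m_t(V_j)\}+o_p(n^{-1/2}).
$$

This is the expansion that attains the two-sample efficiency bound in Kim (2026, Proposition 3(c)).

## 4 Extensions

### 4.1 Single Donors and Gaps

Rule (3) drops cells with one donor and histories that have a gap. Retrospective birth dates can recover such cases, because anyone interviewed after year $s$ reveals whether she was a new parent or childless in year $s$.

Fix $(f,t)$. From the respondents interviewed in years other than $t$ and $f$, form disjoint groups $\mathcal G_t,\dots,\mathcal G_{f-1}$ by a rule that depends only on the sample sizes. Members of $\mathcal G_s$ must be interviewed in year $s$ or later. For $t<s<f$, compute $\mathcal A_s$ and $N_s$ from $\mathcal G_s$. Let $\mathcal C$ contain the members of $\mathcal G_t$ with $F>t$.

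When year $t$ has a single donor $j$ and $\mathcal C$ is nonempty, set the first indicator in (3) to one and use (5) with its second term replaced by
$$\Big\{\hat r(V_j)-\frac1{|\mathcal C|}\sum_{i\in\mathcal C}\hat r(V_i)\Big\}R_j.\tag{9}$$

**Proposition 4 (Retrospective Respondents).** *Theorem 1 holds for this modified imputation.*

Thus only one of the $\ell+2$ people has to report an outcome.

### 4.2 Nonnegative Weights

The weights that (5) places on donor outcomes sum to $W_{f,t}$, but some can be negative. The next result shows when this can be avoided at lead one. Let $\Gamma=\sup w/\inf w$.

**Proposition 5 (Nonnegative Weights).** *Let $\ell=1$, and condition on one parent and $N$ donors. There is an imputation that lies in the range of the donors' outcomes and is unbiased in every stratum satisfying Assumption 2 and PH if and only if $N\ge\Gamma$. In that case, nonnegative weights $b_j$ summing to one can be chosen so that $m(V_{\rm parent})+\sum_jb_jR_j$ is unbiased under either model.*

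When $N<\Gamma$, no scheme that normalizes positive weights within the cell is unbiased throughout PH. The construction for $N\ge\Gamma$ adapts the rejection-free weight allocation that Suwa and Todo (2010) use for Markov chain Monte Carlo.

## 5 Numerical Illustration

Let $V\in\{0,1\}$ take each value with probability one half among the childless in year $t$. Let $Y_t=V$, $w(0)=1$ and $w(1)=3$, and use the misspecified outcome function $m=0$. At lead one the parents' mean is $0.75$ and the donors' mean is $0.5$.

Table 1 compares (5) with the imputation that normalizes odds within the cell, as in Kim (2026). Both use the true $w$, so the table isolates the effect of normalization. Error in an estimated logit slope could offset or add to that effect.

**Table 1: Imputation for one parent at lead one**

| Donors | Mean, normalized odds | Mean, equation (5) | $E\sum_jb_j^2$, normalized odds | $E\sum_jb_j^2$, equation (5) |
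|---|---|---|---|---|
| 2 | 0.625 | 0.750 | 0.563 | 0.833 |
| 4 | 0.694 | 0.750 | 0.302 | 0.361 |
| 8 | 0.724 | 0.750 | 0.154 | 0.173 |

*Notes:* Entries are exact up to rounding, and $b_j$ is the weight on donor $j$. With $B\sim\operatorname{Bin}(N,1/2)$, the normalized columns are $E[3B/(N+2B)]$ and $E[(N+8B)/(N+2B)^2]$. The last column is $1/N+1/\{3(N-1)\}$.

With four donors, normalization leaves 22.5% of the selection bias in place, however many cells are averaged. Equation (5) removes this bias. In exchange, the variance contributed by homoskedastic outcome noise would rise by about 20%.

The four-person design at lead two shows the role of the intermediate respondent. Let $a_{t+1}=0.2$, so that $\mu_{f,t}=0.6$, and condition on two donors and the parent. With probability $0.6$ the intermediate respondent is childless. Then $W_{f,t}=1$, and $U_{f,t}$ has mean $0.8$. With probability $0.4$ she is a new parent. Then $W_{f,t}=0$, and $U_{f,t}$ has mean $-0.3$. The ratio of expectations is $(0.48-0.12)/0.6=0.6$. Discarding the second case would give $0.8$.

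## 6 Conclusion

Fine matching and doubly robust adjustment can be combined in a pseudo-panel. The propensity side should be specified through a proportional first-birth hazard, which is coherent across event times and is the only single-index hazard that works with bounded cells. The imputation $\ell$ years before birth then needs exactly $\ell+2$ respondents.

The results maintain conditional comparability, time-invariant covariates and independent respondents. They do not cover surveys that reinterview the same people, and I have not evaluated the estimator on survey data. The minimum-variance DR imputation at a fixed cell size remains to be found.

# Supplementary Appendix

## A Technical Proofs

### A.1 Proof of Proposition 1 (Incompatible Propensity Models)

Because hazards are below one, the distributions of $V$ among the childless in different years have the same null sets. By (1),
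$$\rho_{s,s-1}=\frac{h_s}{\bar h_s},\qquad \frac{\rho_{s+1,s-1}}{\rho_{s+1,s}}=\frac{1-h_s}{1-\bar h_s}.$$
Hence (2) gives constants $a,b>0$ with $h_s(v)=ae^{v'\gamma_1}$ and
$$ae^{v'\gamma_1}+be^{v'(\gamma_2-\gamma_1)}=1.$$
This identity holds almost everywhere, and by continuity on the whole support.

Evaluating it at $v_0$ and $v_1$ and eliminating $b$ gives
$$\frac{1-ae^{v_1'\gamma_1}}{1-ae^{v_0'\gamma_1}}=e^{(v_1-v_0)'(\gamma_2-\gamma_1)}.$$
The left side is one-to-one in $a$, which proves (a). Along the line through $v_0$ and $v_1$, the function $ae^{v'\gamma_1}+be^{v'(\gamma_2-\gamma_1)}$ is strictly convex. It therefore equals one at no more than two points, which proves (b). $\square$

### A.2 Proof of Theorem 1 (Exact Double Robustness)

All calculations condition on the stratum. Given the counts in a year, its new parents and its donors are independent draws from their respective conditional distributions.

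*Step 1: Intermediate years.* Given $M=k_s+N_s$, the count $k_s$ is binomial with success probability $p=\bar h_s<1$. Since $\frac{k}{M-k+1}\binom Mk=\binom M{k-1}$,
$$
E_x\Big[\frac{k_s}{N_s+1}\,\Big|\,M\Big]=\sum_{k=1}^M\binom M{k-1}p^k(1-p)^{M-k}=\frac p{1-p}\Pr(N_s\ge1\mid M).
$$
Both sides are zero when $M=0$. It follows that
$$
E_x[\hat\psi_s(v)]=\Pr(N_s\ge1)\Big\{1+\frac{\bar h_s-\tilde h_s(v)}{1-\bar h_s}\Big\}=\Pr(N_s\ge1)\,\frac{1-\tilde h_s(v)}{1-\bar h_s}.
$$

*Step 2: The product.* The sum over $\mathcal A_f$ in (4) has mean $E_x[k_f]\,\tilde h_f(v)/\bar h_f$. The surveys are independent, so
$$
E_x[\hat r(v)]=\lambda\,\tilde\rho_{f,t}(v),\qquad \lambda=E_x[k_f]\prod_{s=t+1}^{f-1}\Pr(N_s\ge1).\tag{A.1}
$$
Independence also gives $E_x[W_{f,t}]=\lambda\Pr(N_t\ge2)$.

*Step 3: The donors.* Put $e=m_t-m$. Condition on $N_t\ge2$ and on all surveys other than that of year $t$. The second term of (5) is then the sample covariance of i.i.d. pairs $(\hat r(V_j),R_j)$, so its mean is $\operatorname{Cov}_{>t}(\hat r,e)$. By (A.1), its contribution to $E_x[U_{f,t}]$ is $E_x[W_{f,t}]\operatorname{Cov}_{>t}(\tilde\rho_{f,t},e)$. The first term contributes $E_x[W_{f,t}]\{E_{=f}[m]+E_{>t}[e]\}$.

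Since $E_{>t}[\rho_{f,t}]=1$, Assumption 2 and (1) give
$$\mu_{f,t}=E_{=f}[m]+E_{>t}[e]+\operatorname{Cov}_{>t}(\rho_{f,t},e).$$
Combining these expressions yields (6).

*Step 4: The two models.* Under OM, $e$ is constant. Under PH, $\bar h_sE_{=s}[1/w]=E_{>s-1}[h_s/w]=a_s$, so $\tilde h_s=h_s$ and $\tilde\rho_{f,t}=\rho_{f,t}$. The covariance in (6) vanishes in both cases. $\square$

### A.3 A Necessary Condition for Identification

The following setup is used for Theorems 2 and 3. Relabel the years so that $t=0$ and $f=\ell$. Restrict attention to strata with a common year of birth in which $F\in\{1,\dots,\ell,\infty\}$ and $V\in\{v_0,v_1\}$. Let all outcomes other than $Y_0$ be zero, and let $Y_0$ be independent of $F$ given $V$. Assumption 2 then holds, and all $n_0$ respondents of year 0 are donors. I reveal $F$ for the remaining $r=n-n_0$ respondents, which only adds information.

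Write $S_s=P_x(F>s)$, so that $S_0=1$, and let $S=(S_1,\dots,S_\ell)$. The function $\nu(S)=E_x[W]$ has three properties.

1. It is a polynomial of degree at most $r$, because the probability of each value of $F$ is affine in $S$.
2. It is divisible by $S_{\ell-1}-S_\ell$, because $W=0$ unless some respondent has $F=\ell$.
3. It is positive when $S_{\ell-1}>S_\ell>0$, by the requirement on inclusion rules.

Let $u^*\le1$, and let $\phi:[0,u^*)\to[0,1)$ be positive on $(0,u^*)$. Let $\mathcal P_\phi$ contain the strata of the above form with
$$h_s(v_0)=u_s,\qquad h_s(v_1)=\phi(u_s),\qquad u_s\in[0,u^*),\quad u_\ell>0,$$
with $P_x(V=v_1)=\epsilon\in(0,1)$, and with either $Y_0=\mathbf 1\{V=v_1\}$ or $Y_0=0$.

**Lemma A.1.** *If $\theta$ is identified among finite mixtures of strata in $\mathcal P_\phi$, then $n_0\ge1$, and there is a polynomial $q$ of degree at most $r$ such that*
$$
\nu(S)\,\frac{\phi(u_\ell)}{u_\ell}\prod_{s=1}^{\ell-1}\frac{1-\phi(u_s)}{1-u_s}=q(S)\qquad\text{whenever } S_s=\prod_{j\le s}(1-u_j).\tag{A.2}
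$$

*Proof.* A stratum's data take finitely many values. Let $Q_P$ be their probability vector under $P\in\mathcal P_\phi$, and let $g(P)=E_P[W]\,\mu_{\ell,0}(P)$.

Suppose some finite linear combination of the vectors $(Q_P,g(P))$ equals $(0,1)$. Its coefficients sum to zero, because each $Q_P$ sums to one. After normalization, its positive and negative parts are two mixtures with the same data distribution. They have the same $E[W]$ but different $E[W\mu_{\ell,0}]$, which contradicts identification.

The span of these vectors is therefore the graph of a linear function. That is, some statistic $\Phi$ satisfies $E_P[\Phi]=g(P)$ for all $P\in\mathcal P_\phi$.

Subtract this equation for $Y_0=0$ from the same equation for $Y_0=\mathbf 1\{V=v_1\}$. The right side becomes $E_P[W]\,P(V=v_1\mid F=\ell)$. On the left, only samples in which some donor has $V=v_1$ contribute. Divide by $\epsilon$ and let $\epsilon\to0$. The right side converges to the left side of (A.2), which is positive.

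On the left, the only samples that remain have one donor with $V=v_1$ and all other respondents with $V=v_0$. The limit is therefore a polynomial of degree at most $r$ in $S$. If $n_0=0$ it is zero, a contradiction. $\square$

### A.4 Proof of Theorem 2 (Minimal Sample Size)

*Part (a).* Take $v_0=-1$, $v_1=1$ and $\phi(u)=\kappa u$, where $\kappa=w(1)/w(-1)\ne1$ and $u^*=\min(1,1/\kappa)$. All strata in $\mathcal P_\phi$ satisfy PH. Suppose $\theta$ is identified. Substituting $u_s=1-S_s/S_{s-1}$ into (A.2) gives
$$
\kappa\,\nu(S)\prod_{s=1}^{\ell-1}\{\kappa S_s+(1-\kappa)S_{s-1}\}=q(S)\prod_{s=1}^{\ell-1}S_s .
$$
This holds on an open set, and hence as an identity of polynomials.

Since $\kappa\notin\{0,1\}$, none of $S_1,\dots,S_{\ell-1}$ divides a factor in braces, so each divides $\nu$. By property 2 and unique factorization,
$$(S_{\ell-1}-S_\ell)\,S_1\cdots S_{\ell-1}\quad\text{divides}\quad\nu.\tag{A.3}$$
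Since $\nu\ne0$, it follows that $r\ge\ell$. Together with $n_0\ge1$, this gives $n\ge\ell+1$.

*Part (b).* If $\theta$ is not identified among mixtures of $\mathcal P_\phi$, two fixed populations with $E[W]>0$ have the same data distribution and different $\theta$, and the claim follows. Otherwise the preceding argument forces $n_0=1$ and $r=\ell$. By (A.3) and the degree bound,
$$\nu(S)=C_0(S_{\ell-1}-S_\ell)\,S_1\cdots S_{\ell-1},\qquad C_0>0.$$

*Step 1: A line of strata.* Let $V$ be uniform on $\{-1,1\}$. Write $w_\pm=w(\pm1)$ and $\bar w=(w_++w_-)/2$. Let $P_z$ be the PH distribution of $(V,F)$ with $a_1=z$. If $\ell\ge2$, also set $a_s=0$ for $1<s<\ell$ and fix a small $a_\ell=a>0$. The probabilities $P_z(v,f)$ are affine in $z$.

Let $\nu_z$ be the value of $\nu$ under $P_z$, and put $g(z)=\nu_zE_{P_z}[V\mid F=\ell]$. If $\ell=1$, then $g(z)=C_0z(w_+-w_-)/2$. If $\ell\ge2$, then
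$$
g(z)=\tfrac12C_0a\,(1-z\bar w)^{\ell-1}\{w_+-w_--z(w_+^2-w_-^2)\}.
$$
In both cases $g$ has degree exactly $\ell$.

Choose equally spaced points $0<z_0<\dots<z_\ell$, small enough that all hazards are below one, and set $\chi_i=(-1)^i\binom\ell i$. The finite difference $\sum_i\chi_ip(z_i)$ is zero for every polynomial $p$ of degree below $\ell$. It is nonzero for $p=g$.

*Step 2: Two populations.* Let $\delta>0$ be small. In both populations, each stratum first draws $i$ uniformly from $\{0,\dots,\ell\}$.

In the first population, $(V,F)\sim P_{z_i}$, and $Y_0\in\{-1,1\}$ has conditional mean $\delta\chi_iV$. PH holds, and
$$\theta_1=\delta\,\frac{\sum_i\chi_ig(z_i)}{\sum_i\nu_{z_i}}=C_1\delta,\qquad C_1\ne0.$$

In the second population, the stratum also draws a uniform sign $y$, and all its members have $Y_0=y$. The distribution of $(V,F)$ is $P_{z_i}+\delta\chi_iy\Delta$, where $\Delta(v,\infty)=v/2$ and $\Delta$ is zero elsewhere. This is a probability distribution for small $\delta$, and OM holds.

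The perturbation leaves the distribution of $F$ unchanged. Hence $E[W]$ is the same positive constant in both populations, and $\theta_2=0$ by symmetry in $y$.

*Step 3: The data distributions.* Let $(v,y)$ be the donor's covariate and outcome. Let $o_1,\dots,o_\ell$ be the values of $(V,F)$ for the other respondents. The probabilities of these data in the two populations are
$$
Q_1=\frac1{4(\ell+1)}\sum_i(1+\delta\chi_ivy)\prod_{j=1}^\ell P_{z_i}(o_j),
$$
$$
Q_2=\frac1{4(\ell+1)}\sum_i(1+\delta\chi_ivy)\prod_{j=1}^\ell\{P_{z_i}(o_j)+\delta\chi_iy\Delta(o_j)\}.
$$
They agree at $\delta=0$. The coefficient of $\delta$ in $Q_2-Q_1$ is
$$
\frac y{4(\ell+1)}\sum_{j=1}^\ell\Delta(o_j)\sum_i\chi_i\prod_{j'\ne j}P_{z_i}(o_{j'}).
$$
It is zero, because each product is a polynomial of degree at most $\ell-1$ in $z_i$. Thus $Q_2-Q_1=O(\delta^2)$.

For small $\delta$, the two distributions have the same finite support, and their probabilities on it are bounded away from zero. The chi-square divergence, and hence the Kullback–Leibler divergence, is therefore at most $C_2\delta^4$.

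*Step 4: Testing.* Take $\delta=c_0K^{-1/4}$. For small $c_0$, Pinsker's inequality bounds the total variation distance between the two $K$-stratum samples by $1/3$. The events $\{|\hat\theta-\theta_j|<|C_1|\delta/2\}$, $j=1,2$, are disjoint. Their probabilities under the respective populations therefore sum to at most $4/3$, so one of them fails with probability at least $1/3$. This proves (b) with $c=|C_1|c_0/2$.

*Parts (c) and (d).* It suffices to find a bounded statistic $U$ with $E[U]=E[W]\theta$. Chebyshev's inequality, applied to the sample means of $W$ and $U-\theta W$, then gives the uniform rate for $\sum_xU/\sum_xW$.

For (d), use (5) and Theorem 1. For (c), let $j$ be the year-$t$ respondent and $i$ the year-$f$ respondent. Under OM, take $U=W\{m(V_i)+R_j\}$. Under PH, take $U=\mathbf 1\{N_t=1\}\hat r(V_j)Y_{jt}$. By (A.1), its mean given the stratum is $E_x[W]E_{>t}[\rho_{f,t}Y_t]=E_x[W]\mu_{f,t}$. $\square$

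### A.5 Proof of Theorem 3 (Necessity of Proportional Hazards)

Let $u^*=\sup\{G(z):z<\bar z-1\}$. For $v\in(0,1]$, define $\phi_v(u)=G(G^{-1}(u)+v)$ on $(0,u^*)$, with $\phi_v(0)=0$. Strata in $\mathcal P_{\phi_v}$ with $v_0=0$ and $v_1=v$ satisfy (7).

Apply Lemma A.1 with $u_1=\dots=u_{\ell-1}=0$ and $u_\ell=u$. This gives
$$\phi_v(u)=\frac{u\,q_v(u)}{\nu_0(u)},$$
where $q_v$ and $\nu_0$ are polynomials of degree at most $n$. The polynomial $\nu_0$ is nonzero and does not depend on $v$. Each $\phi_v$ is thus a nonconstant rational function of degree at most $n+1$, and its finite poles are roots of $\nu_0$.

For $v+v'\le1$, the identity $\phi_{v+v'}=\phi_v\circ\phi_{v'}$ holds for small $u>0$, and hence as an identity of rational functions. Degrees multiply under composition, so for every $j$,
$$(\deg\phi_{v/j})^j=\deg\phi_v\le n+1.$$
Taking $2^j>n+1$ shows that $\deg\phi_v=1$. Since $\phi_v(u)>u$ and $\phi_v(u)\to0$ as $u\to0$,
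$$\phi_v(u)=\frac{A_vu}{1+B_vu},\qquad A_v\ge1.$$

Now take $j=n+1$. Composition gives
$$B_{iv/j}=B_{v/j}\,(1+A_{v/j}+\dots+A_{v/j}^{\,i-1}),\qquad i=1,\dots,j.$$
If $B_v\ne0$, these $n+1$ numbers are distinct and nonzero. The corresponding poles would be $n+1$ distinct roots of $\nu_0$, which is impossible.

Hence $G(z+v)=A_vG(z)$ for all $z<\bar z-1$ and $v\in(0,1]$. The function $v\mapsto\log A_v$ is additive and increasing, so it equals $\beta v$ for some $\beta>0$. Then $\log G(z)-\beta z$ is constant on every interval $[z,z+1]$ with $z<\bar z-1$, and therefore on $(-\infty,\bar z)$. $\square$

### A.6 Proof of Proposition 2 (Asymptotic Normality)

On compact sets of $\xi$, the functions $L_x$ and $U_{f,t}$ and their first two derivatives are bounded by polynomials in the stratum size. So is $W_{f,t}$. By Assumption 3(i), they have envelopes with all moments finite, so uniform laws of large numbers apply and derivatives pass under expectations.

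The function $L_x$ is concave, and Assumption 3(iii) makes $\xi^\dagger$ the unique population maximizer. The standard consistency and linearization results for smooth concave objectives (Newey and McFadden, 1994, Theorems 2.7 and 3.1) give
$$\sqrt K(\hat\xi-\xi^\dagger)=A^{-1}K^{-1/2}\sum_x\partial_\xi L_x(\xi^\dagger)+o_p(1).$$

The objective is separable in $\alpha$ and $\gamma$. Under OM, given the donors' covariates, a cell's score at the true $\alpha$ has mean $\iota_{xs}\sum_j(V_j-\bar V_s)=0$. Hence $\alpha^\dagger$ is the true value.

Under PH, condition on the set $\mathcal A_s\cup\mathcal D_s$ and its covariates. Member $i$ is a new parent with probability $a_{xs}w(V_i)$. The cell's score at the true $\gamma$ therefore has mean
$$a_{xs}\sum_iw(V_i)\Big\{V_i-\frac{\sum_jw(V_j)V_j}{\sum_jw(V_j)}\Big\}=0.$$
Hence $\gamma^\dagger$ is the true value.

In either case, Theorem 1 applies at $\xi^\dagger$. The post-birth totals are unbiased by Assumption 1, and strata with $P_x(F=f)=0$ contribute zero. Thus
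$$E\Big[\sum_{f,t}\mathbf d_{f,t}\{U_{f,t}(\xi^\dagger)-W_{f,t}\mathbf d_{f,t}'\mathbf b^*\}\Big]=0.$$
A mean-value expansion of (8) gives $\sqrt K(\widehat{\mathbf b}-\mathbf b^*)=K^{-1/2}\sum_x\varphi_x+o_p(1)$. The central limit theorem yields normality, and the uniform laws of large numbers yield consistency of the variance estimator.

If both models hold, Theorem 1 shows that $E_x[U_{f,t}(\xi)]$ does not change when either $\alpha$ or $\gamma$ alone moves from its true value. Therefore $J=0$. $\square$

### A.7 Proof of Proposition 3 (Large Cells)

With probability tending to one, $I_{f,t}=1$ and $k_f\ge1$. On this event,
$$\hat\rho(v):=\frac{\hat r(v)}{k_f}=\hat c_fe^{v'\hat\gamma}\prod_{s=t+1}^{f-1}(\hat d_s-\hat c_se^{v'\hat\gamma}),$$
where the coefficients are read from (4). They converge at rate $n^{-1/2}$:
$$\hat c_f\to\frac{a_f}{\bar h_f},\qquad \hat d_s\to\frac1{1-\bar h_s},\qquad \hat c_s\to\frac{a_s}{1-\bar h_s}.$$
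Thus $\hat\rho$ is a smooth function of a root-$n$ consistent finite-dimensional parameter, and its limit is $\rho_{f,t}$.

Put $\varepsilon_j=Y_{jt}-m_t(V_j)$. Let $\widehat{\operatorname{Cov}}$ denote the donor sample covariance and $\bar V^P$ the parents' mean covariate. Substituting OM into (5) gives
$$
\frac{U_{f,t}}{W_{f,t}}=\frac1{k_f}\sum_{i\in\mathcal A_f}m_t(V_i)+\bar\varepsilon+\widehat{\operatorname{Cov}}(\hat\rho,\varepsilon)+\{\bar V^P-\bar V_t-\widehat{\operatorname{Cov}}(\hat\rho,V)\}'(\hat\alpha-\alpha).
$$
The expression in braces tends to zero by (1), so the last term is $o_p(n^{-1/2})$.

Since $E_{>t}[\varepsilon\mid V]=0$, a Taylor expansion in the parameters of $\hat\rho$ gives $\widehat{\operatorname{Cov}}(\hat\rho-\rho_{f,t},\varepsilon)=O_p(n^{-1})$. Finally, $E_{>t}[\rho_{f,t}]=1$ implies
$$\bar\varepsilon+\widehat{\operatorname{Cov}}(\rho_{f,t},\varepsilon)=\frac1{N_t}\sum_{j\in\mathcal D_t}\rho_{f,t}(V_j)\varepsilon_j+O_p(n^{-1}).\qquad\square$$

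### A.8 Proof of Proposition 4 (Retrospective Respondents)

The groups $\mathcal G_s$ and the surveys of years $t$ and $f$ are independent samples from $P_x$. Steps 1 and 2 of Section A.2 therefore apply unchanged.

Condition on $\hat r$, on $N_t=1$ and on $|\mathcal C|\ge1$. The donor and the members of $\mathcal C$ are independent draws given $F>t$. Hence (9) has mean
$$E_{>t}[\hat re]-E_{>t}[\hat r]\,E_{>t}[e]=\operatorname{Cov}_{>t}(\hat r,e).$$
Steps 3 and 4 now apply with $\Pr(N_t\ge2)$ replaced by $\Pr(N_t\ge2)+\Pr(N_t=1,\ \mathcal C\ne\emptyset)$. $\square$

### A.9 Proof of Proposition 5 (Nonnegative Weights)

*Necessity.* Let donors have $V=v_1$ with probability $\epsilon$ and $V=v_0$ otherwise, and let $Y_t=\mathbf 1\{V=v_1\}$. An imputation in the range of the donors' outcomes has mean at most $N\epsilon$. The target is
$$\frac{\epsilon w(v_1)}{\epsilon w(v_1)+(1-\epsilon)w(v_0)}.$$
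Dividing by $\epsilon$ and letting $\epsilon\to0$ gives $N\ge w(v_1)/w(v_0)$. This holds for all pairs, so $N\ge\Gamma$.

*Sufficiency.* Label the parent 0 and the donors $1,\dots,N$. Arrange arcs of lengths $w_j=w(V_j)$ in uniformly random order around a circle of circumference $\sum_{j=0}^Nw_j$. Let $M_{ij}$ be the length of the part of arc $i$ that lies diametrically opposite arc $j$, averaged over the orderings.

The matrix $M$ is nonnegative and symmetric, and its $i$th row sums to $w_i$. Relabeling the people permutes its rows and columns. Since $N\ge\Gamma$, no arc exceeds half the circle, so $M_{ii}=0$. The weights $b_j=M_{0j}/w_0$ are therefore nonnegative and sum to one, which gives unbiasedness under OM.

Under PH, the covariates $(V_0,\dots,V_N)$ have density $w_0/E_{>t}[w]$ relative to $N+1$ independent donor draws. Let $E^\circ$ denote expectation under such independent draws. Exchanging labels 0 and $j$ in the $j$th term gives
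$$
E_x\Big[\sum_{j\ge1}b_jR_j\Big]
=\frac{E^\circ\big[\sum_{j\ge1}M_{0j}\,e(V_j)\big]}{E_{>t}[w]}
=\frac{E^\circ\big[\sum_{j\ge1}M_{j0}\,e(V_0)\big]}{E_{>t}[w]}
=\frac{E_{>t}[we]}{E_{>t}[w]}=E_{=f}[e].
$$
Adding $E_{=f}[m]$ gives $\mu_{f,t}$. With $m=0$, the imputation lies in the range of the donors' outcomes. $\square$
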